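# A randomised Schur method that approximates the nearest normal matrix to within a constant factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Schur form of a normal matrix is diagonal. For a near-normal matrix of order $n$, however, the part above the diagonal can exceed the Frobenius distance to the normal matrices by a factor of about $\sqrt n$. In this paper we remove this factor by adding structured random perturbations before the reduction. For every square matrix our method returns a normal matrix whose root-mean-square error in the Frobenius norm is at most an absolute constant times the least possible error. A real input gives a real output and needs only real Schur decompositions. The method uses $O(\log\log n)$ Schur decompositions and $O(n^3\log^2n\,\log\log n)$ other operations. The analysis assumes that arithmetic, sampling and Schur decompositions are exact, and the constant obtained is very large.

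## 1. Introduction

A square matrix $A$ is normal when $AA^*=A^*A$, where $A^*$ is its conjugate transpose. The Schur form of such a matrix is diagonal, and if $A$ is real its real Schur form is block diagonal. Zhou and Brent [20] based a Jacobi-like method on this fact. Their method annihilates only the blocks below the diagonal, and normality removes those above. They left the treatment of near-normal matrices for future research.

A natural measure of near-normality is
$$\nu(A)=\min\{\|A-N\|_F: N\in\mathbb C^{n\times n}\text{ is normal}\}.$$
It is also the smallest off-diagonal norm that any unitary similarity transformation of $A$ can achieve. Computing a minimiser is the nearest normal matrix problem [10,15].

Triangularisation alone does not solve this problem well. The strictly upper triangular part of a Schur form has norm at most $\sqrt n\,\nu(A)$ [14], and the order of this bound is attained. The shift matrix, with ones on the superdiagonal, is already triangular and has off-diagonal norm $\sqrt{n-1}$. Yet it becomes orthogonal when a single one is placed in its lower left corner.

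Another approach is to minimise the off-diagonal norm directly. Ruhe [17] does so with Jacobi rotations, and other optimisation methods, including methods for the real problem, are described in [4,7,15]. These are local methods for a nonconvex problem, and no dimension-independent bound is known for the ratio of their error to $\nu(A)$. For the related problem of joint diagonalisation, diagonalising a random linear combination has a proved error bound, but the factor grows with $n$ [8]. There are also dimension-independent bounds on the distance to normality in terms of $AA^*-A^*A$, in the spectral norm [12] and in the normalised Frobenius norm [2]. These are worst-case bounds and can be far above the distance for a given matrix.

In this paper we give a randomised method which, for every $A$, returns a normal matrix $N$ with
$$\mathbb E\|A-N\|_F^2\le C_0\,\nu(A)^2,$$
where $C_0$ is an absolute constant. Nothing is assumed about eigenvalue gaps or the size of $\nu(A)$. We work in exact arithmetic, with Schur decomposition and random sampling as primitives. We know of no earlier method with a polynomial operation count whose error ratio is bounded independently of $n$. Our value of $C_0$ is far too large to predict practical performance.

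Several of our tools have earlier sources. Gaussian perturbations were used to regularise spectra by Śniady [18] and in work on approximate diagonalisation [1,5]. Studying eigenvalues through $\log|\det(A-zI)|$ is standard in random matrix theory. Lower bounds for Gaussian determinants with a variance profile were used by Barvinok [3]. Our partition of the plane is a Whitney decomposition, in the form used by the fast multipole method [6]. The new ingredients are the covariance of the perturbation and a comparison inequality. The inequality shows that one computable random perturbation does almost as well as any sufficiently small fixed perturbation with a random phase.

Section 2 describes the method and states the main theorem. The error bound is proved in Section 3. Section 4 counts the operations and gives two consequences, and Section 5 contains the conclusions.

## 2. Basic idea

We write $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|$ for the Euclidean norm of a vector. For a matrix $X$ with eigenvalues $\lambda_i(X)$ let
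$$F(X)=\sum_i|\lambda_i(X)|^2,\qquad \Delta(X)=\|X\|_F^2-F(X).$$
Thus $\Delta(X)\ge0$ is the square of Henrici's departure from normality [9]. We begin with a known lemma (see [9,14,19]).

**Lemma 1.** *A Schur decomposition of $X$ gives a normal matrix $\mathcal N(X)$ with $\|X-\mathcal N(X)\|_F^2\le\Delta(X)$. If $X$ is real, a real Schur decomposition gives a real $\mathcal N(X)$ with this property. Moreover $\Delta(X)\le n\,\nu(X)^2$.*

**Proof.** In the complex case discard the strictly upper triangular part, whose squared norm is $\Delta(X)$.

In the real case $\Delta(X)$ is the squared norm of the blocks above the diagonal, plus the sum of $\Delta(T)$ over the $2\times2$ diagonal blocks $T$. Write
$$T=\begin{pmatrix}\alpha&\beta\\-\beta&\alpha\end{pmatrix}+T_0,$$
with $T_0$ symmetric and of trace zero. The eigenvalues of $T$ are conjugate, so $\Delta(T)=\|T\|_F^2-2\det T=2\|T_0\|_F^2$. Discard the upper blocks and all the $T_0$.

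For the last claim let $X$ be upper triangular and $N=(n_{ij})$ normal. Let $\mathcal U$ and $\mathcal L$ denote strictly upper and strictly lower triangular parts. Row $i$ and column $i$ of $N$ have equal norms, so $\sum_{i,j}(j-i)|n_{ij}|^2=0$. Hence $\|\mathcal UN\|_F^2\le(n-1)\|\mathcal LN\|_F^2$, and
$$\|\mathcal UX\|_F\le\|\mathcal U(X-N)\|_F+\sqrt{n-1}\,\|\mathcal L(X-N)\|_F\le\sqrt n\,\|X-N\|_F.\qquad\square$$

We therefore seek a small $G$ for which $\Delta(A+G)$ is small. Placing $\gamma\neq0$ in the corner of the shift matrix gives
$$\Delta=n-1+|\gamma|^2-n|\gamma|^{2/n}\le|\gamma|^2-1+2\log(1/|\gamma|).$$
The precise value of $\gamma$ hardly matters, so a random perturbation will do if enough of it falls in the right place. We use the error of the current normal approximation to decide where to put it.

A *square of level* $i=0,1,2,\dots$ is a half-open square of the grid $2^i\mathbb Z^2$ in the complex plane. The side of a square $b$ is $\rho_b$, and $\ell_{ab}$ is the absolute difference of the levels of $a$ and $b$. Two squares, possibly equal, are *linked* if their centres differ by at most $8\max(\rho_a,\rho_b)$ in each coordinate.

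Let $N\ne A$ be the current normal approximation and $M=A-N$. Scale $A$ and $N$ by a common positive factor so that
$$\|M\|_F^2=n.$$
This scaling is undone once the perturbation has been formed. Let $P_b$ be the spectral projection of $N$ for the eigenvalues in $b$. For a positive semidefinite $Y$, $0<c\le1/4$ and $0<u\le1$, define
$$H_b(Y,c,u)=u^{-2}P_b\,f(Y/\rho_b)\,P_b,\qquad f(y)=\begin{cases}0,&y<u,\\ \max(1,y)^{2-2c},&y\ge u.\end{cases}\tag{1}$$
Given a parameter $0<c\le1/10$, put
$$Y=(I+M^*M+MM^*)^{1/2},\qquad H_b=H_b(Y,c,c/1200),\qquad h_b=\operatorname{tr}H_b.\tag{2}$$
Our perturbation is
$$G=c^4\sum_{(a,b)}\frac{\min(\rho_a,\rho_b)\,2^{-c\ell_{ab}}}{\sqrt{h_a+h_b}}\;H_a^{1/2}Z_{ab}H_b^{1/2}.\tag{3}$$
The sum is over the finitely many ordered linked pairs with $h_a,h_b>0$. All entries of the matrices $Z_{ab}$ are independent standard complex Gaussians, with $\mathbb E|z|^2=1$.

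The method is shown in Fig. 1, where
$$\beta_k=n^{(0.995)^k},\qquad c_k=\min(1/10,\ \beta_k^{-1/102}).$$

> 1. Set $N_0=\mathcal N(A)$.
> 2. For $k=0,1,\dots$, while $\beta_k>2$ and $N_k\neq A$:
>    - Sample $G$ from (3), with $N=N_k$ and $c=c_k$.
>    - If $A$ is not real, set $X=A+G$.
>    - If $A$ is real, write $G=G_1+iG_2$ with $G_1,G_2$ real, choose $s$ uniformly in $[-1,1]$, and set $X=A+G_1+sG_2$.
>    - Set $N_{k+1}=\mathcal N(X)$.
> 3. Return the computed $N_k$ that is closest to $A$.

Fig. 1. The randomised Schur method.

**Theorem 1.** *There is an absolute constant $C_0$ such that, for every $n\ge3$ and every $A\in\mathbb C^{n\times n}$, the method of Fig. 1, carried out exactly, returns a normal matrix $N$ with*
$$\mathbb E\|A-N\|_F^2\le C_0\,\nu(A)^2.$$
*It uses $O(\log\log n)$ Schur decompositions and $O(n^3\log^2n\,\log\log n)$ further scalar operations and random samples. If $A$ is real, then $N$ and all the Schur decompositions are real.*

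For real $A$ the comparison is still with the nearest complex normal matrix, so the bound also holds against the nearest real one.

## 3. Theoretical analysis

Since $\mathbb E\Delta(A+G)=\|A\|_F^2+\mathbb E\|G\|_F^2-\mathbb EF(A+G)$, we need a lower bound for $\mathbb EF(A+G)$. We first show that a random multiple of the unknown optimal correction makes $F$ large. We then show that $G$ does nearly as well.

Below, $C$ denotes absolute constants, independent in particular of $n$ and $c$. The variable $\zeta$ is uniform on the unit circle and independent of everything else. An empty determinant equals one. For the facts about subharmonic functions see [16].

For $p(w)=p_0+\dots+p_mw^m$, Jensen's formula gives
$$\mathbb E\log|p(\zeta)|\ge\max(\log|p_0|,\log|p_m|).\tag{4}$$
Call a random matrix $X'$ *circular* if $\zeta X'$ has the same distribution as $X'$. If $X,X'$ are independent with finite second moments and $X'$ is circular, then (4) gives
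$$\mathbb E\log|\det(X+X')|\ge\mathbb E\log|\det X|.\tag{5}$$

Let $dz$ denote area measure. The integral $\frac2\pi\int_{|z|<r}\log|1-\lambda/z|\,dz$ equals $|\lambda|^2$ if $|\lambda|\le r$, and $r^2(1+2\log(|\lambda|/r))$ otherwise. It is nonnegative and increases to $|\lambda|^2$ with $r$. By Fubini's theorem and monotone convergence, every random matrix $X$ with finite second moment satisfies
$$\mathbb EF(X)=\lim_{r\to\infty}\frac2\pi\int_{|z|<r}\big(\mathbb E\log|\det(X-zI)|-n\log|z|\big)\,dz.\tag{6}$$
In particular, (5) and (6) show that the continuous function $w\mapsto F(X+wZ)$ is subharmonic for fixed $X,Z$.

**Lemma 2.** *(a) There is a matrix $L$ with $\|L\|_F=2\nu(A)$ and*
$$\mathbb EF(A+\zeta L)\ge\|A\|_F^2-5\nu(A)^2.$$
*(b) For fixed $X,Z$ and $s$ uniform in $[-1,1]$,*
$$\mathbb E\Delta(X+sZ)\le6\Delta(X+iZ)+12\|Z\|_F^2.$$

**Proof.** (a) Let $A+K$ be normal with $\|K\|_F=\nu=\nu(A)$, and put $L=2K$. The function
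$$p(w)=\Delta(A+wK)+(4-|w|^2)\nu^2$$
is superharmonic and nonnegative for $|w|\le2$, and $p(1)=3\nu^2$. Harmonic measure on $|w|=2$, seen from $w=1$, is at least one third of the uniform probability measure. Hence $\mathbb E\Delta(A+\zeta L)\le9\nu^2$. Subtract this from $\mathbb E\|A+\zeta L\|_F^2=\|A\|_F^2+4\nu^2$.

(b) With $y=\operatorname{Im}w$, the function
$$p(w)=\Delta(X+wZ)+2y(2-y)\|Z\|_F^2$$
is superharmonic and nonnegative in the strip $0\le y\le2$. Harmonic measure seen from $i$ has density $1/(4\cosh(\pi s/2))$ on the real axis. This exceeds $1/12$ on $[-1,1]$, so $\mathbb Ep(s)\le6p(i)$. $\square$

The next lemma shows that the matrices (1) have bounded total size and control the coupling between any two squares. We shall use it with three choices of parameters.

**Lemma 3.** *Let $Y\ge0$ and $X$ satisfy $X^*X\le Y^2$ and $XX^*\le Y^2$. Let $K_b=H_b(Y,c,u)$, with $0<c\le1/4$ and $0<u\le1$. Then*
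$$\sum_b\rho_b^2\operatorname{tr}K_b\le\frac{2\|Y\|_F^2}{cu^4}.\tag{7}$$
*For all squares $a,b$, and all $y\in\operatorname{ran}P_a$ and $x\in\operatorname{ran}P_b$,*
$$|y^*Xx|\le2u\,2^{-(1/2-c)\ell_{ab}}\sqrt{\rho_a\rho_b}\;\|(I+K_a)^{1/2}y\|\,\|(I+K_b)^{1/2}x\|.\tag{8}$$

**Proof.** The projections of each level sum to $I$. An eigenvalue $\sigma>0$ of $Y$ therefore contributes $u^{-2}\sum_\rho\rho^2f(\sigma/\rho)$ to (7), where $\rho=1,2,4,\dots$. Since $1-4^{-c}\ge c$,
$$\sum_\rho\rho^2f(\sigma/\rho)\le\sum_{\rho\le\sigma}\sigma^2(\rho/\sigma)^{2c}+\sum_{\rho\le\sigma/u}\rho^2\le\frac{\sigma^2}c+\frac{4\sigma^2}{3u^2}\le\frac{2\sigma^2}{cu^2}.$$

For (8) we may assume $\rho_a\ge\rho_b$, since otherwise we can use $X^*$. Write $x=x'+x''$, where $x'$ is the component in the spectral subspace $Y<u\rho_b$. Then $|y^*Xx'|\le u\rho_b\|x\|\|y\|$. Under our hypotheses on $X$, the Heinz–Kato inequality [13] states that
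$$|y^*Xx''|\le\|Y^cy\|\,\|Y^{1-c}x''\|.$$
By (1),
$$\|Y^cy\|^2\le\rho_a^{2c}\,y^*(I+K_a)y,\qquad\|Y^{1-c}x''\|^2\le u^2\rho_b^{2-2c}\,x^*K_bx.$$
Adding the two contributions gives (8), because $\rho_b\le\rho_a^c\rho_b^{1-c}=2^{-(1/2-c)\ell_{ab}}\sqrt{\rho_a\rho_b}$. $\square$

We next compare a Gaussian perturbation of a determinant with an arbitrary fixed perturbation. Consider square matrices partitioned into blocks of size $k_a\times k_b$. A *selection* $\pi$ consists of one square submatrix in each block $(a,b)$, of order $m_{ab}\ge0$, such that no two share a row or a column. Let $S_\pi$ be what remains of $S$ when all the selected rows and columns are deleted.

**Lemma 4.** *Let $\Gamma$ have independent centred circular Gaussian entries, of variance $v_{ab}>0$ in block $(a,b)$. For a fixed $S$ put $\varphi=\mathbb E\log|\det(S+\Gamma)|$. Then, for every selection $\pi$,*
$$e^\varphi\ge|\det S_\pi|\prod_{a,b}(v_{ab}/2)^{m_{ab}/2}\sqrt{m_{ab}!}\,.\tag{9}$$
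*For every matrix $R$,*
$$\log|\det(S+R)|\le\varphi+\frac52\sum_{a,b}x_{ab}^{2/5},\qquad x_{ab}=\frac{\sqrt2\,k_ak_b\|R_{ab}\|_2}{\sqrt{v_{ab}}}.\tag{10}$$

**Proof.** Let $\Gamma'$ retain only the selected submatrices of $\Gamma$. By (5) and circularity, $\varphi\ge\mathbb E\log|\det(S+\zeta\Gamma')|$. This determinant has degree at most $m=\sum m_{ab}$ in $\zeta$. Its coefficient of $\zeta^m$ is $\pm\det S_\pi$ times the product of the determinants of the selected submatrices.

For a standard complex Gaussian matrix $Z$ of order $r$, $|\det Z|^2$ is a product of independent gamma variables of shapes $1,\dots,r$. The mean logarithm of the $j$th is $\sum_{i<j}1/i-0.577\ldots\ge\log(j/2)$. Thus $\mathbb E\log|\det Z|^2\ge\log(r!/2^r)$, and (4) gives (9).

Applying Laplace's expansion of the determinant of a sum to each block of $R$ in turn, we obtain
$$|\det(S+R)|\le\sum_\pi|\det S_\pi|\prod_{a,b}\|R_{ab}\|_2^{m_{ab}}.$$
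Block $(a,b)$ has at most $(k_ak_b)^r/r!^2$ submatrices of order $r$. Hence (9) gives
$$|\det(S+R)|\le e^\varphi\prod_{a,b}\sum_{r\ge0}\frac{x_{ab}^r}{r!^{5/2}}\le e^\varphi\prod_{a,b}\Big(\sum_{r\ge0}\frac{x_{ab}^{2r/5}}{r!}\Big)^{5/2},$$
which is (10). $\square$

To apply Lemma 4 to $A-zI$, we group the eigenvalues of $N$ by their distance from $z$. Let $U_i$ be the union of the square of level $i$ containing $z$ and its eight neighbours. Let $\mathcal W(z)$ consist of the squares of level $0$ in $U_1$ and, for each $i\ge1$, the squares of level $i$ in $U_{i+1}\setminus U_i$. The construction gives the following properties.

- **(W1)** $\mathcal W(z)$ partitions the plane and has at most 36 squares of each level. Hence, for $a\in\mathcal W(z)$ and $0<\gamma\le1$,
$$\sum_{b\in\mathcal W(z)}2^{-\gamma\ell_{ab}}\le\frac{72}{1-2^{-\gamma}}\le\frac{144}\gamma.$$
- **(W2)** A point $\lambda\in b\in\mathcal W(z)$ differs from $z$ by at most $4\rho_b$ in each coordinate. Thus $|\lambda-z|\le6\rho_b$, and any two squares of $\mathcal W(z)$ are linked.
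- **(W3)** If $b\in\mathcal W(z)$ has positive level, there is $\omega_b\in\{\pm1,\pm i\}$ with $\operatorname{Re}(\omega_b(\lambda-z))\ge\rho_b$ for all $\lambda\in b$. At level $0$ we put $\omega_b=1$.
- **(W4)** For each $b$, the set of $z$ with $b\in\mathcal W(z)$ has area at most $36\rho_b^2$.

Keep the notation (2) and (3), and let $L$ be any matrix. For the analysis only, put $t=10^{-7}c^{25}$ and
$$H_b'=H_b(Y,\tfrac14,10^{-4}),\qquad T_b=H_b'+c^5H_b,\qquad H_b''=H_b\big((L^*L+LL^*)^{1/2},c,t\big).$$
Note that $H'_b\le H_b$ by (1). Define
$$h(z)=\sum_{b\in\mathcal W(z)}h_b,\qquad g(z)=\sum_{b\in\mathcal W(z)}\operatorname{tr}T_b,\qquad q(z)=\sum_{b\in\mathcal W(z)}\operatorname{tr}H_b''.$$
Then $c^5h(z)\le g(z)$. Since $\|Y\|_F^2=3n$, (7) and (W4) give
$$\sum_b\rho_b^2h_b\le Cc^{-5}n,\qquad\int g(z)\,dz\le Cn,\qquad\int q(z)\,dz\le Cc^{-101}\|L\|_F^2.\tag{11}$$
It is essential that the middle bound does not depend on $c$. We can now prove the comparison inequality.

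**Lemma 5.** *For every $L$ and every $z\in\mathbb C$, with $B=A-zI$,*
$$\mathbb E\log|\det(B+\zeta L)|\le\mathbb E\log|\det(B+G)|+q(z)+Cc\log(1/c)\,g(z).\tag{12}$$

**Proof.** Partition all matrices according to $\mathbb C^n=\bigoplus_{b\in\mathcal W(z)}\operatorname{ran}P_b$. We write $h,g,q$ for their values at $z$.

*Step 1. Reduction to a perturbation with small blocks.* Choose an orthonormal basis of each $\operatorname{ran}P_b$ in which
$$\Xi=\bigoplus_b(I+H_b'')^{1/2}=\operatorname{diag}(\xi_1,\dots,\xi_n),\qquad\xi_j\ge1.$$
Write $L=\Xi L_0\Xi$. With $L_0$ held fixed, $\det(B+\zeta\,\Xi L_0\Xi)$ has degree at most two in each $\xi_j$.

For any polynomial $p$ of degree at most two, $\log|w^2p(1/w)|$ is subharmonic. So for $\xi\ge1$,
$$\log|p(\xi)|\le2\log\xi+\int\log|p|\,d\mu_\xi,$$
where $\mu_\xi$ is a probability measure on the unit circle that depends only on $\xi$. Apply this to each variable in turn. Since $2\log\det\Xi\le q$, we obtain
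$$\log|\det(B+\zeta L)|\le q+\mathbb E_U\log|\det(B+\zeta UL_0U)|,$$
where $U$ is a random diagonal unitary matrix whose distribution does not depend on $\zeta$.

By (8), every $L_1=UL_0U$ satisfies
$$\|(L_1)_{ab}\|_2\le2t\,2^{-(1/2-c)\ell_{ab}}\sqrt{\rho_a\rho_b}.\tag{13}$$
It is therefore enough to prove (12), without the term $q$, for a fixed $L_1$ satisfying (13).

*Step 2. Scaling.* Put
$$\Lambda=\bigoplus_b\rho_b^{1/2}(I+H_b)^{1/2},\qquad\Omega=\bigoplus_b\omega_bI,\qquad\widetilde X=\Omega\Lambda^{-1}X\Lambda^{-1}.$$
Passing from $X$ to $\widetilde X$ multiplies all determinants by the same nonzero number.

Let $\|X\|_\star$ be the largest row or column sum of the array
$$\big(2^{(1/2-2c)\ell_{ab}}\|X_{ab}\|_2\big)_{a,b}.$$
This norm is submultiplicative, because $\ell$ satisfies the triangle inequality. It dominates the spectral norm by Schur's test, and equals it on block diagonal matrices. With $D=N-zI$ we have $B=D+M$. From (W1), (W2), (8) and (13),
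$$\|\widetilde D\|_\star\le6,\qquad\|\widetilde M\|_\star\le\frac{288}{1200}<\frac14,\qquad\|\widetilde L_1\|_\star\le\eta:=\frac{288t}c.$$

*Step 3. Elimination of the directions in which $G$ is weak.* Let $W_b$ be the spectral subspace $H_b\ge1$. Its dimension $k_b$ is at most $h_b$. Let $W_b^\perp$ be its orthogonal complement in $\operatorname{ran}P_b$. Subscripts 1 and 2 will refer to $W=\bigoplus W_b$ and $W^\perp$.

Since $Y\ge I$, we have $W_b^\perp=0$ at level $0$. At positive levels, (W3) shows that the Hermitian part of $\widetilde D_{bb}$ is at least $(I+H_b)^{-1}$. So $\widetilde D_{22}$ is block diagonal with Hermitian part at least $I/2$, and $\|\widetilde D_{22}^{-1}\|_\star\le2$.

Let $\widetilde B(w)=\widetilde B+w\widetilde L_1$ for $|w|\le1/(8\eta)$. Then $\|\widetilde B(w)-\widetilde D\|_\star\le3/8$ and $\|\widetilde B(w)\|_\star\le7$. The Neumann series gives $\|\widetilde B(w)_{22}^{-1}\|_\star\le8$. The Schur complement
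$$S(w)=\widetilde B(w)_{11}-\widetilde B(w)_{12}\widetilde B(w)_{22}^{-1}\widetilde B(w)_{21}$$
is thus analytic, with $\|S(w)\|_\star\le400$. Write $S=S(0)$. By the Schwarz lemma,
$$\|S(\zeta)-S\|_\star\le6400\eta\le c^{24}.\tag{14}$$
Since $\log|\det\widetilde B(w)_{22}|$ is harmonic,
$$\mathbb E\log|\det\widetilde B(\zeta)|=\log|\det\widetilde B_{22}|+\mathbb E\log|\det S(\zeta)|.\tag{15}$$

By (W2), the sum (3) has a term for each pair $a,b\in\mathcal W(z)$ with $k_a,k_b>0$. After scaling, and in eigenbases of $H_a$ and $H_b$, this term has independent circular Gaussian entries. As $H_b(I+H_b)^{-1}\ge I/2$ on $W_b$, those in $W_a\times W_b$ have variance at least
$$v_{ab}=\frac{c^8\,2^{-(1+2c)\ell_{ab}}}{4(h_a+h_b)}.$$
Let $\Gamma$ be the Gaussian matrix on $W$ with exactly these variances, and put $\varphi=\mathbb E\log|\det(S+\Gamma)|$. Then $\widetilde G$ is distributed as $\Gamma\oplus0$ plus an independent circular matrix. By (5),
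$$\mathbb E\log|\det(\widetilde B+\widetilde G)|\ge\log|\det\widetilde B_{22}|+\varphi.\tag{16}$$

In view of (14)–(16), it remains to prove that
$$\log|\det(S+R)|\le\varphi+Cc\log(1/c)\,g\qquad\text{whenever }\|R\|_\star\le c^{24}.\tag{17}$$
Inequality (10) does not give this directly, because the blocks of $R$ may decay slightly more slowly than those of $\Gamma$. We therefore define
$$R[w]_{ab}=w^{\ell_{ab}}R_{ab},\qquad p(w)=\det(S+R[w]),$$
and estimate the polynomial $p$ on two circles.

*Step 4. A good bound on $|w|=2^{-4c}$.* On this circle $\|R[w]_{ab}\|_2\le c^{24}2^{-(1/2+2c)\ell_{ab}}$. Since $k_ak_b\le(h_a+h_b)^2/4$, the numbers in (10) satisfy
$$x_{ab}\le c^{20}\,2^{-c\ell_{ab}}(h_a+h_b)^{5/2}.$$
By (10) and (W1),
$$\log|p(w)|\le\varphi+\frac52c^8\sum_{a,b}2^{-2c\ell_{ab}/5}(h_a+h_b)\le\varphi+Cc^7h\le\varphi+Cc^2g.\tag{18}$$

*Step 5. A crude bound on $|w|=2^{1/4}$.* We first find a subspace of $W$, of codimension at most $g$, on which $S$ has a positive definite Hermitian part.

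Compress $T_b$ to $W_b$, and let $V_b^0$ be spanned by the eigenvectors of the compression with eigenvalue less than one. Its codimension $m_b$ in $W_b$ is at most $\operatorname{tr}T_b$, so $m=\sum_bm_b\le g$. At level $0$ we have $V_b^0=0$, again because $Y\ge I$.

The compression of $T_b$ to $W_b^\perp$ has norm at most two, since $T_b\le2H_b$. The norm of a positive semidefinite $2\times2$ block matrix is at most the sum of the norms of its diagonal blocks. Hence for $x_b\in V_b^0\oplus W_b^\perp$,
$$x_b^*H_b'x_b\le3\|x_b\|^2,\qquad x_b^*H_bx_b\le3c^{-5}\|x_b\|^2.$$
Let $x=\sum_bx_b$ be a sum of such vectors, and put $e(x)=\sum_b\rho_b\|x_b\|^2$. By (W3), $\operatorname{Re}x^*\Omega Dx\ge e(x)$. Applying (8) with the matrices $H_b'$, and then (W1) with $\gamma=1/4$, gives
$$|x^*\Omega Mx|\le8\cdot10^{-4}\cdot576\,e(x)\le e(x)/2.$$
Also $\|\Lambda x\|^2\le4c^{-5}e(x)$. Put $V_b=\Lambda V_b^0\subseteq W_b$, $V=\bigoplus V_b$ and $\kappa=c^5/8$. Taking $y=\Lambda x$, we have shown that
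$$\operatorname{Re}y^*\widetilde By\ge\kappa\|y\|^2\qquad(y\in V\oplus W^\perp).$$
For $v\in V$ choose $y=(v,-\widetilde B_{22}^{-1}\widetilde B_{21}v)$. Then $y^*\widetilde By=v^*Sv$. So the compression $S_V$ of $S$ to $V$ satisfies $\|S_V^{-1}\|_2\le1/\kappa$.

Now let $|w|=2^{1/4}$. Since $1/4\le1/2-2c$, Schur's test gives $\|R[w]\|_2\le c^{24}\le\kappa/2$. The compression of $S+R[w]$ to $V$ then has an inverse of norm at most $2/\kappa$, and a determinant of modulus at most $|\det S_V|(1+8c^{19})^h$. Its Schur complement in $S+R[w]$ has order $m$ and norm at most $C/\kappa$. Thus
$$\log|p(w)|\le\log|\det S_V|+C\log(1/c)\,g.$$

The distribution of $\Gamma$ is invariant under unitary changes of basis within each $W_b$. We may therefore use (9) with the selection that takes the orthogonal complement of $V_b$ in each diagonal block, and nothing elsewhere. Here $v_{bb}=c^8/(8h_b)$ and $r!\ge(r/e)^r$, so
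$$\log|\det S_V|\le\varphi+\sum_{m_b>0}\frac{m_b}2\log\frac{16e\,h_b}{c^8m_b}\le\varphi+C\log(1/c)\,g.$$
In the last inequality we used $m_b\log(h_b/m_b)\le5m_b\log(1/c)+c^5h_b$. Consequently
$$\log|p(w)|\le\varphi+C\log(1/c)\,g\qquad(|w|=2^{1/4}).\tag{19}$$

*Step 6. Interpolation.* Apply Hadamard's three-circle theorem to (18) and (19). At $w=1$ the weight of the outer circle is $4c/(4c+1/4)\le16c$. Therefore
$$\log|p(1)|\le\varphi+Cc^2g+16c\cdot C\log(1/c)\,g,$$
which is (17). $\square$

Integrating (12) over the plane bounds the error of one step.

**Lemma 6.** *There is an absolute constant $C_1$ with the following property. Let $N\neq A$ be normal and $0<c\le1/10$. Let $N^+$ be the result of one step of Fig. 1 from $N$ with parameter $c$. Then*
$$\mathbb E\|A-N^+\|_F^2\le C_1\Big(c\log(1/c)\,\|A-N\|_F^2+c^{-101}\nu(A)^2\Big).\tag{20}$$

**Proof.** We may assume $\|A-N\|_F^2=n$. A square $b$ is linked to at most $17^2$ squares of each level not below its own. Also $\mathbb E\|H_a^{1/2}Z_{ab}H_b^{1/2}\|_F^2=h_ah_b$. Charging each term of (3) to its smaller square and using (11), we obtain
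$$\mathbb E\|G\|_F^2\le2\cdot17^2c^8\sum_{\ell\ge0}4^{-c\ell}\sum_b\rho_b^2h_b\le Cc^2n.$$

Take $L$ from Lemma 2(a). By (6), (11) and Lemma 5,
$$\begin{aligned}\mathbb EF(A+G)&\ge\mathbb EF(A+\zeta L)-Cc\log(1/c)\,n-Cc^{-101}\|L\|_F^2\\&\ge\|A\|_F^2-Cc\log(1/c)\,n-Cc^{-101}\nu(A)^2.\end{aligned}$$
Hence
$$\mathbb E\Delta(A+G)\le Cc\log(1/c)\,n+Cc^{-101}\nu(A)^2.$$

In both cases of Fig. 1 we have
$$\mathbb E\|X-A\|_F^2\le\mathbb E\|G\|_F^2,\qquad\mathbb E\Delta(X)\le6\,\mathbb E\Delta(A+G)+12\,\mathbb E\|G\|_F^2.$$
In the real case the second inequality is Lemma 2(b), applied to $A+G_1$ and $G_2$ conditionally on $G$. Finally, Lemma 1 gives $\|A-N^+\|_F^2\le2\|A-X\|_F^2+2\Delta(X)$. $\square$

**Proof of the error bound in Theorem 1.** Since $101/102<0.995$, there is an absolute constant $C_0\ge10^{102}$ such that
$$C_1\beta^{101/102}\Big(1+\frac{\log\beta}{102}\Big)\le\beta^{0.995}\qquad(\beta\ge C_0).$$
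If the method stops because $N_k=A$, regard all later iterates as equal to $A$. Put $e_k=\mathbb E\|A-N_k\|_F^2$.

Lemma 1 gives $e_0\le\beta_0\nu(A)^2$. Suppose that $e_k\le\beta_k\nu(A)^2$ and $\beta_k\ge C_0$. Then $c_k=\beta_k^{-1/102}$, and (20), applied conditionally on $N_k$, gives $e_{k+1}\le\beta_{k+1}\nu(A)^2$.

At the first index $k$ with $\beta_k<C_0$ we therefore have $e_k\le C_0\nu(A)^2$. The method reaches this index and returns its best iterate. $\square$

## 4. Operation count and consequences

The loop of Fig. 1 ends after $O(\log\log n)$ steps. Each step needs two Schur decompositions, one of $X$ and one of the Hermitian matrix $Y^2$. If $A$ is real, then by induction $N_k$, $X$ and $Y$ are real. Complex numbers then occur only in forming $G$. The eigenvectors of $N_k$ are read off from the decomposition that produced it.

We count arithmetic, comparisons, real powers and integer parts as scalar operations. In an eigenbasis of $N_k$, each $P_b$ selects a set of coordinates. We have $H_b=0$ as soon as $\rho_b>1200\sqrt{3n}/c_k$, so only $O(\log n)$ levels occur in (3).

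For one level, all the $H_b$ are obtained from the diagonal blocks of a single matrix $f(Y/\rho)$ in $O(n^3)$ operations. Their square roots need not be computed. If $H_b=J_bJ_b^*$ is a pivoted Cholesky factorisation, then $J_aZ_{ab}J_b^*$ has the same distribution as $H_a^{1/2}Z_{ab}H_b^{1/2}$.

For one ordered pair of levels, the corresponding part of (3) is a matrix with independent entries, multiplied on each side by a block diagonal matrix. This also costs $O(n^3)$ operations. A step thus costs $O(n^3\log^2n)$ operations besides its two decompositions, which completes the proof of Theorem 1.

By Markov's inequality, the best of $r$ independent runs satisfies $\|A-N\|_F^2\le2C_0\nu(A)^2$ with probability at least $1-2^{-r}$.

Our first consequence concerns the near-normal eigenvalue problem. Suppose that $A$ is an inexact copy of an unknown normal matrix $A_0$. The eigenvalues of $A$ can be matched to those of $A_0$ with Euclidean error at most $\sqrt n\,\|A-A_0\|_F$ [19], and the shift matrix attains this bound. The eigenvalues returned by our method avoid the factor $\sqrt n$.

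**Corollary 1.** *Let $N$ be the output for $A$. For every normal matrix $A_0$ of the same order,*
$$\mathbb E\min_\tau\sum_i|\lambda_i(N)-\lambda_{\tau(i)}(A_0)|^2\le(1+\sqrt{C_0})^2\,\|A-A_0\|_F^2,$$
*where $\tau$ ranges over all permutations.*

**Proof.** Both $N$ and $A_0$ are normal, so the Hoffman–Wielandt theorem [11] bounds the minimum by $\|N-A_0\|_F^2$. Now use the triangle inequality, Theorem 1 and $\nu(A)\le\|A-A_0\|_F$. $\square$

The second consequence concerns the quantity that Jacobi methods for joint diagonalisation try to minimise. Let $\operatorname{off}(X)$ be the Frobenius norm of the off-diagonal part of $X$.

**Corollary 2.** *For two Hermitian matrices $A_1,A_2$ put*
$$\Phi(Q)=\operatorname{off}(Q^*A_1Q)^2+\operatorname{off}(Q^*A_2Q)^2.$$
*Let $Q$ be a unitary matrix that diagonalises the output for $A=A_1+iA_2$. Then $\mathbb E\Phi(Q)\le C_0\min_U\Phi(U)$, where $U$ ranges over the unitary matrices.*

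**Proof.** We have $\Phi(U)=\operatorname{off}(U^*AU)^2$. Hence $\min_U\Phi(U)=\nu(A)^2$ and $\Phi(Q)\le\|A-N\|_F^2$. $\square$

## 5. Conclusions

We have shown that reduction to triangular or block triangular form can diagonalise a near-normal matrix almost as well as is possible, provided that suitable random perturbations are added first. In the exact model, $O(\log\log n)$ reductions give a constant-factor approximation to the nearest normal matrix in the Frobenius norm, for real and for complex matrices.

Several questions remain. The constant in Theorem 1 is very large. We have not analysed rounding errors or carried out experiments. We have also treated the Schur decomposition as a primitive, so our result does not establish the convergence of any particular Jacobi-like iteration used to compute it. Finally, it would be useful to have a deterministic method with the same guarantee.
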